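# Exponential Lower Bounds for One-Hidden-Layer Surrogates of Probabilistic Constraints With Arbitrary Weights and Activations

Claude

*Autonomous unpublished manuscript*

***Abstract*— A neural network that replaces a probabilistic constraint only needs to have the correct sign. This article proves that, with one hidden layer, even this can require exponentially many nodes. The sign is prescribed at every decision that is feasible or infeasible by an inverse-polynomial margin, and nowhere else. The weights are unrestricted, and each node may have its own locally bounded Borel activation. In dimension $n$, there is a joint linear constraint with random right-hand side that requires $2^{\Omega(n^{1/4})}$ nodes. There is also a single convex quadratic constraint that requires $2^{\Omega(n\log n)}$ nodes, which matches a lookup table up to a constant factor in the exponent. In both cases, two hidden layers of polynomial size suffice and can be built from samples. The proof bounds the sign-rank of an arbitrary one-hidden-layer network on a large flat piece of its domain. As an application, interval predictor models (IPMs) with one output are separated from those with many outputs.**

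***Index Terms*— Depth separation, neural network model, probabilistic constraints, ridge functions, sign-rank.**

## I. Introduction

Probabilistic constrained programs (PCPs) ask for the cheapest decision that satisfies a random constraint with a prescribed probability [1]. Their feasible domains are usually nonconvex and known only through samples. The scenario approach [2], the sample average approach [3], and its smoothed quantile version [4] therefore replace the probabilistic constraint by a deterministic one.

Shen, Ouyang, Yang, and Zhuang [5] seek an analytical function $H$ such that $H(u)\le 0$ describes the feasible domain. They fit a network with one hidden layer to the empirical quantile and argue convergence through the universal approximation theorem [6]. That argument does not bound the number of nodes, so it leaves open whether the architecture scales to many decision variables.

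Known depth separations do not answer this question. Eldan and Shamir [7], Daniely [8], and later authors [9], [10] bound from below the size needed to approximate the *values* of a function. A constraint depends only on the *sign*, which can be much cheaper. For instance, the indicator of a ball can be exponentially hard to approximate with one hidden layer [9], although $\sum_k u_k^2-1\le0$ describes the ball with $n$ quadratic nodes. The classification bounds of Telgarsky [11] do concern signs, but they use exponentially many oscillations and semialgebraic activations.

Signs have also been studied on Boolean inputs. There, the classical exponential bounds restrict either the output weights [12] or the hidden weights [13], [14]. Removing both restrictions is a long-standing problem of circuit complexity [15], and small unrestricted circuits can have exponentially large sign-rank [16]. The least-squares training used in [5] imposes no bound on the output weights.

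This article removes both restrictions for continuous inputs with a margin. The results are as follows.

1) Every network with one hidden layer has a large flat ball on which its stable signs have sign-rank polynomial in the number of nodes, the dimension, and the inverse margin (Theorem 1). The activations need only be Borel and locally bounded.
2) With tolerances of order $n^{-1/2}$, a joint linear constraint with at most $\sqrt n+2$ scenarios requires $2^{\Omega(n^{1/4})}$ nodes (Theorem 2).
3) With smaller, inverse-polynomial tolerances, one convex quadratic constraint requires $2^{\Theta(n\log n)}$ nodes (Theorems 3 and 5).
4) Two hidden layers of polynomial size suffice for both examples (Theorem 4).

To our knowledge, these are the first superpolynomial separations between one and two hidden layers that concern only the sign, allow an inverse-polynomial margin, and restrict no weights.

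Several ingredients are borrowed. The use of sign-rank against depth-two circuits comes from [13], and the two sign-rank bounds are due to Forster [17] and to Razborov and Sherstov [18]. Eliminating ridge directions by differences is classical [19], and polynomial projections of ridge functions appear in [8] and [20]. The sampling argument for Theorem 4 is that of [3]. The new step, in Lemmas 2 and 3, replaces a network with arbitrary weights by one whose range of magnitudes is controlled.

Section II defines the surrogates. Section III proves the lower bounds, and Section IV gives the constructions. Section V treats IPMs, and Section VI concludes.

## II. Problem Formulation

Consider the program

$$\min_{u\in\mathcal U}J(u)\quad\text{s.t.}\quad \Pr\{\bar h(u,\delta)\le0\}\ge1-\alpha \tag{1}$$

where $u\in\mathbb R^n$, $\delta$ is random, $\alpha\in(0,1)$, and $\bar h=\max_{j\le n_h}h_j$. The functions $h_j$ are called rows. Put $\bar\alpha=\min\{\alpha,1-\alpha\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The following normalization fixes the units.

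*Assumption 1:* The domain is $\mathcal U=\{u:\|u\|\le2\sqrt n\}$ with $n\ge2$. The function $\bar h$ is measurable in $\delta$ and 1-Lipschitz in $u\in\mathcal U$.

The approximate program replaces the constraint of (1) by $H(u)\le0$. For tolerances $\gamma,\epsilon\in(0,1)$, define the clearly feasible and the clearly infeasible decisions by

$$\begin{aligned}
\mathcal U^-(\gamma,\epsilon)&=\{u\in\mathcal U:\Pr\{\bar h(u,\delta)\le-\gamma\}\ge1-\alpha+\epsilon\},\\
\mathcal U^+(\gamma,\epsilon)&=\{u\in\mathcal U:\Pr\{\bar h(u,\delta)\le\gamma\}\le1-\alpha-\epsilon\}.
\end{aligned}\tag{2}$$

A function $H$ is a *$(\gamma,\epsilon)$-surrogate* if $H\le0$ on $\mathcal U^-(\gamma,\epsilon)$ and $H>0$ on $\mathcal U^+(\gamma,\epsilon)$.

*Remark 1:* This requirement is weak. Every uniform $\gamma$-approximation of the quantile function $Q^{1-\alpha}(\bar h(u,\delta))$, as sought in [5], satisfies it. It is also necessary if $H$ is to serve every cost. If it fails at $u_0$, then for $J(u)=\|u-u_0\|^2$ the approximate program either returns a clearly infeasible decision or rejects a clearly feasible optimum.

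A *network with one hidden layer and $S$ nodes* is a function

$$H(u)=\sum_{i=1}^S g_i(w_i^Tu) \tag{3}$$

where the $w_i$ are unit vectors and each $g_i:\mathbb R\to\mathbb R$ is Borel and bounded on bounded sets. Output weights, biases, and the lengths of the hidden weights are absorbed into the $g_i$. Each summand is called a *ridge function* with direction $w_i$. The model includes sigmoid, ReLU, and threshold networks, whether trained or random.

The question is how large $S$ must be for (3) to be a surrogate.

## III. Limits of the Neural Approximation Approach

### A. Sign-Rank-Based Problem Reformulation

The *sign-rank* $\operatorname{srank}(M)$ of a matrix with entries $\pm1$ is the least rank of a real matrix $M'$ with $M_{xy}M'_{xy}>0$ for all $x,y$. Two published bounds will be used.

*Lemma 1 ([17], [18]):*

1) Every $k\times k$ sign matrix $M$ satisfies $\operatorname{srank}(M)\ge k/\|M\|$.
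2) For $x,y\in\{-1,1\}^{m\times m^2}$, let $M_{xy}=1$ if for every $i\le m$ there is $j\le m^2$ with $x_{ij}=y_{ij}=1$, and let $M_{xy}=-1$ otherwise. Then $\operatorname{srank}(M)\ge2^{\Omega(m)}$.

Say that $H$ has *stable sign* $+1$ at $u\in\mathcal U$ at scale $\rho$ if $H(u')>0$ for all $u'\in\mathcal U$ with $\|u'-u\|\le\rho$. It has stable sign $-1$ if $H(u')\le0$ for all such $u'$. Under Assumption 1, every $(\gamma,\epsilon)$-surrogate satisfies

$$u\in\mathcal U^\pm(2\gamma,\epsilon)\ \Longrightarrow\ H\text{ has stable sign }\pm1\text{ at }u\text{ at scale }\gamma. \tag{4}$$

The plan is to bound the sign-rank of matrices of stable signs, and then to find a matrix of large sign-rank in the feasible domain.

### B. Low-Rank Approximation of One Hidden Layer

Fix a network (3) and put

$$\tau=\frac1{8S\sqrt n}.$$

A *slice* of a convex set $P$ is a nonempty set $P\cap\{w_i^Tu=t\}$ with $i\le S$. A *flat ball* is a set $\{z+v:v\in E,\ \|v\|\le r\}$, where $E$ is a linear subspace. The first lemma trims $\mathcal U$ until every slice is large, including the extreme ones.

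*Lemma 2:* There is a nonempty compact convex set $P\subseteq\mathcal U$ such that, for every integer $1\le\ell\le n-1$, every slice of $P$ contains a flat ball with

$$\dim E=n-\ell,\qquad r=\tfrac15\tau^{1/\ell},\qquad\|z\|^2\le2\ln(1/\tau). \tag{5}$$

*Proof (Lemma 2):* Let $\mu_k$ be the standard Gaussian measure in dimension $k$, and let $W_i(P)$ be the length of the interval $\{w_i^Tu:u\in P\}$. The functional

$$\Psi(P)=\mu_n(P)-\tau\sum_{i=1}^SW_i(P)$$

is continuous in the Hausdorff metric on the nonempty compact convex subsets of $\mathcal U$. By Blaschke's selection theorem, it has a maximizer $P$. Markov's inequality gives $\mu_n(\mathcal U)\ge3/4$. Hence $\Psi(P)\ge\Psi(\mathcal U)\ge1/4$, and $P$ has interior points.

Fix $i$, and let $[t^-,t^+]$ be the range of $w_i^Tu$ on $P$. Let $f(t)$ be the integral of the density of $\mu_n$ over the slice at height $t$. This function is upper semicontinuous because $P$ is compact, and it is log-concave by Prékopa's theorem [21].

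Cutting off the part of $P$ above height $t^+-s$ decreases $W_i$ by $s$ and increases no other width. Maximality therefore gives

$$\int_{t^+-s}^{t^+}f(t)\,dt\ge\tau s$$

for all small $s>0$. Thus $f(t^+)\ge\tau$, and likewise $f(t^-)\ge\tau$. By log-concavity, $f\ge\tau$ on all of $[t^-,t^+]$.

Write the slice at height $t$ as $tw_i+K'$ with $K'\subseteq w_i^\perp$. Then $\mu_{n-1}(K')\ge\tau e^{t^2/2}$. Condition $\mu_{n-1}$ on $K'$. Let the resulting law have mean $z'$ and covariance $\Sigma$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_{n-1}$. Its relative entropy with respect to $\mu_{n-1}$ is $-\ln\mu_{n-1}(K')$. A Gaussian maximizes entropy for a given covariance, so

$$t^2+\|z'\|^2+\sum_{j=1}^{n-1}(\lambda_j-1-\ln\lambda_j)\le2\ln(1/\tau). \tag{6}$$

All terms in (6) are nonnegative. Hence $z=tw_i+z'$ satisfies the last condition in (5). Each of the first $\ell$ summands is at least $-1-\ln\lambda_\ell$, which gives $\lambda_\ell\ge e^{-1}\tau^{2/\ell}$.

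A real log-concave variable with mean zero and variance one has density at most one, and it is nonnegative with probability at least $1/e$ [22, Lemmas 5.4 and 5.5]. Its support therefore reaches $1/e$. Applying this in every direction shows that the closed convex set $K'$ contains

$$\{z'+e^{-1}\Sigma^{1/2}v:\ v\in w_i^\perp,\ \|v\|\le1\}.$$

Let $E$ be spanned by the eigenvectors for $\lambda_\ell,\dots,\lambda_{n-1}$. Since $e^{-3/2}>1/5$, (5) follows. □

The next lemma removes the dependence on the weights.

*Lemma 3:* Let $P\subseteq\mathcal U$ be nonempty, compact, and convex. Let $\rho\in(0,1]$ and $L=\lceil8\sqrt n\,S/\rho\rceil$. There are a slice $K$ of $P$ and a network $\tilde H$ of the form (3), with the same directions as $H$, that have the following properties.

1) $|\tilde H|\le1$ on $P$.
2) If $H$ has stable sign $\xi$ at $u\in K$ at scale $\rho/2$, then $\xi\tilde H(u)\ge(8L)^{-S}$.

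*Proof (Lemma 3):* Write $\|G\|_P=\sup_P|G|$. If $\|H\|_P=0$, take $\tilde H=-1$ and any slice. Assume from now on that $\|H\|_P>0$.

For $a\in P$, define

$$T_a(u)=(1-1/L)u+a/L.$$

This map sends $P$ into $P$ and moves each point of $P$ by at most $4\sqrt n/L$. Composition with $T_a$ preserves the direction of a ridge function.

Start with $G_0=H$. Suppose that $\|G_k\|_P>0$ and that $G_k$ is a sum of ridge functions with directions $w_{k+1},\dots,w_S$. If $a,a'\in P$ and $w_{k+1}^Ta=w_{k+1}^Ta'$, then the first of these summands cancels in

$$G_k\circ T_a-G_k\circ T_{a'}. \tag{7}$$

If some such pair makes the norm of (7) larger than $\|G_k\|_P/(4L)$, call this difference $G_{k+1}$ and continue. Otherwise, stop. For $k=S-1$, every difference (7) is zero. The process therefore stops at some $k\le S-1$, with

$$\|G_k\|_P\ge(4L)^{-k}\|H\|_P.$$

At this index, $G_k$ is nearly constant on each slice orthogonal to $w_{k+1}$. Indeed, let $a,a'$ lie in one such slice, and put

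$$p_j=a'+\frac{j}{L-1}(a-a')\in P,\qquad j=0,\dots,L-1.$$

Then

$$T_{a'}(p_j)=a'+\frac jL(a-a'),\qquad T_a(p_j)=a'+\frac{j+1}L(a-a').$$

The sum of (7) over the points $p_j$ telescopes, and the stopping rule gives

$$|G_k(a)-G_k(a')|\le\tfrac14\|G_k\|_P.$$

Choose $a'$ with $|G_k(a')|\ge\frac34\|G_k\|_P$, and let $K$ be the slice through it orthogonal to $w_{k+1}$. Then

$$|G_k(u)|\ge\tfrac12(4L)^{-k}\|H\|_P\qquad\text{for all }u\in K. \tag{8}$$

Expanding the differences gives $G_k=\sum_{\nu=1}^{2^k}\pm H\circ T^{(\nu)}$, where each $T^{(\nu)}$ is a composition of $k$ maps $T_a$. Each $T^{(\nu)}$ sends $P$ into $P$ and moves its points by at most $\rho/2$. Discard the signs and define

$$\tilde H=\frac1{2^k\|H\|_P}\sum_{\nu=1}^{2^k}H\circ T^{(\nu)}.$$

Collecting the terms of each direction shows that $\tilde H$ has the form (3), and property 1) is immediate.

If $H$ has stable sign $\xi$ at $u\in K$ at scale $\rho/2$, then $\xi H(T^{(\nu)}u)=|H(T^{(\nu)}u)|$ for every $\nu$. By (8),

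$$\xi\tilde H(u)\ge\frac{|G_k(u)|}{2^k\|H\|_P}\ge\tfrac12(8L)^{-k}\ge(8L)^{-S}.$$

This proves property 2). □

The margin in Lemma 3 is exponentially small in $S$. This is enough, because only its logarithm enters the rank.

*Theorem 1:* There is an absolute constant $C$ with the following property. For every network (3), every $\rho\in(0,1]$, and every integer $1\le\ell\le n-1$, there is a flat ball $\mathcal B\subseteq\mathcal U$ satisfying (5) for which the statement below holds.

Let $2\le b\le n$ and $A\in\mathbb R^{n\times b}$. Let $(p_x)$ be a finite family of unit vectors in $\mathbb R^b$. Let $(c_y)$ be a finite family in $\mathbb R^n$ such that $c_y+Ap\in\mathcal B$ for every $y$ and every unit vector $p$. If $H$ has a stable sign $M_{xy}$ at scale $\rho$ at each point $c_y+Ap_x$, then

$$\operatorname{srank}(M)\le C\,(nS/\rho)^3. \tag{9}$$

*Proof (Theorem 1):* Take $P$ from Lemma 2, and then $K$ and $\tilde H$ from Lemma 3. Let $\mathcal B\subseteq K$ be the flat ball given by Lemma 2. Its radius is less than one, so $\|A\|\le1$.

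Put $D=\lceil32\rho^{-2}(S+n)\ln(8L)\rceil$. With $dv$ denoting the uniform probability measure on the unit sphere of $\mathbb R^b$, define

$$F_y(p)=\int\tilde H(c_y+Av)\left(\frac{1+p^Tv}2\right)^Ddv. \tag{10}$$

We first show that $F_y(p_x)$ has sign $M_{xy}$. For unit vectors, the kernel in (10) equals $(1-\|p-v\|^2/4)^D$. If $\|v-p_x\|\le\rho/2$, then $H$ has stable sign $M_{xy}$ at $c_y+Av\in K$ at scale $\rho/2$, and hence

$$M_{xy}\tilde H(c_y+Av)\ge(8L)^{-S}.$$

The sphere is covered by $(9/\rho)^b$ caps of radius $\rho/4$, so the cap $\|v-p_x\|\le\rho/4$ has measure at least $(\rho/9)^n$. On this cap, the kernel is at least $e^{-D\rho^2/32}$. Where $\|v-p_x\|>\rho/2$, the kernel is at most $e^{-D\rho^2/16}$ and $|\tilde H|\le1$. Therefore

$$M_{xy}F_y(p_x)\ge(8L)^{-S}(\rho/9)^ne^{-D\rho^2/32}-e^{-D\rho^2/16}>0,$$

where the last step uses $9/\rho<8L$ and the choice of $D$.

We next bound the rank. Choose a unit vector $a_i$ parallel to $A^Tw_i$, arbitrarily if $A^Tw_i=0$. The contribution of the $i$th node of $\tilde H$ to (10) is a polynomial in $p$ of degree at most $D$. It is invariant under the orthogonal maps that fix $a_i$, so it is a polynomial in $a_i^Tp$ and $\|p\|^2$. On the unit sphere, it follows that

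$$F_y(p_x)=\sum_{i=1}^S\sum_{j=0}^D\theta_{ij}(y)\,(a_i^Tp_x)^j$$

for some coefficients $\theta_{ij}(y)$. This matrix has rank at most $S(D+1)$. Since $8L\le72\sqrt n\,S/\rho$, (9) follows. □

### C. Size and Feasibility Analysis

The location of $\mathcal B$ depends on the network. A hard constraint must therefore display a matrix of large sign-rank in every flat ball satisfying (5). The first example achieves this by repetition, and the second by rotational symmetry.

*Theorem 2:* There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $\alpha\in(0,1)$, there is a distribution of $\delta=(\delta^-,\delta^+)\in\mathbb R^{2n}$ with at most $\sqrt n+2$ atoms such that, for the rows

$$\delta_k^--u_k,\qquad u_k-\delta_k^+,\qquad k=1,\dots,n, \tag{11}$$

and the tolerances

$$\gamma=\frac1{1000\sqrt n},\qquad\epsilon=\frac{\bar\alpha}{2\sqrt n},$$

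every $(\gamma,\epsilon)$-surrogate of the form (3) has $S\ge2^{cn^{1/4}}$.

*Proof (Theorem 2):* The rows (11) satisfy Assumption 1, and each scenario is a box. Put $m=\lfloor n^{1/4}\rfloor$, $b=m^3$, and $\eta=4\gamma$. Divide the first $m^4$ coordinates into blocks $u^{(1)},\dots,u^{(m)}$, each indexed as an $m\times m^2$ array.

For $k,i\le m$, define the box $B_{k,i}$ by

$$\|u^{(k)}\|_\infty\le3\eta,\qquad u^{(k)}_{ij}\le\eta\quad\text{for all }j\le m^2.$$

Here and below, every side not specified is $[-2\sqrt n-1,\,2\sqrt n+1]$. Give each $B_{k,i}$ probability $2\epsilon$. Give probability $1-\alpha-\epsilon$ to the box with no specified side. Give the remaining probability to the box whose first side is $[2\sqrt n+1,\,2\sqrt n+3]$. These probabilities are nonnegative because $2\epsilon m^2\le\bar\alpha$. On $\mathcal U$, the last two boxes have $\bar h\le-1$ and $\bar h\ge1$, respectively.

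Let $H$ be a surrogate with $S$ nodes, and put $\ell=\lceil\ln(1/\tau)\rceil$. If $\ell>m/30000$, then $S\ge e^{\ell-1}/(8\sqrt n)$, and the claim holds. Otherwise, apply Theorem 1 with this $\ell$ and $\rho=\gamma$. The flat ball has $r\ge1/(5e)>0.07$ and $\|z\|^2\le2\ell$.

We first find a block that can be controlled from within $\mathcal B$. Let $\Pi$ be the orthogonal projection onto $E$, and let $I_k:\mathbb R^b\to\mathbb R^n$ be the inclusion of block $k$. Then

$$\sum_{k=1}^m\left(\|z^{(k)}\|^2+\operatorname{tr}\,I_k^T(I-\Pi)I_k\right)\le3\ell\le10^{-4}m.$$

Hence some block $k_0$ has $\|z^{(k_0)}\|\le0.01$ and $I_{k_0}^T\Pi I_{k_0}\succeq\frac14I$. The map

$$R=\Pi I_{k_0}\,(I_{k_0}^T\Pi I_{k_0})^{-1}$$

takes values in $E$ and satisfies $I_{k_0}^TR=I$ and $\|R\|\le2$. The point $z_1=z-Rz^{(k_0)}$ thus vanishes on block $k_0$, and $\|z_1-z\|\le0.02$.

We next move the other blocks away from their boxes. Since $b>\ell$, for each $k\ne k_0$ there is a unit vector $e_k\in E$ supported on block $k$. Choose its sign so that $e_k^Tz_1\ge0$, and put

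$$z_2=z_1+8\eta\sqrt b\sum_{k\ne k_0}e_k.$$

Then $z_2^{(k_0)}=0$, $\|z_2^{(k)}\|\ge8\eta\sqrt b$ for $k\ne k_0$, and $\|z_2-z_1\|\le8\eta\sqrt n$.

For $x,y\in\{-1,1\}^b$, set

$$A=\eta\sqrt b\,R,\qquad p_x=x/\sqrt b,\qquad c_y=z_2+\eta Ry.$$

For every unit vector $p$, the vector $c_y+Ap-z$ lies in $E$ and has norm at most $0.02+12\eta\sqrt n=0.068$. Hence $c_y+Ap\in\mathcal B$.

Now consider $u=c_y+Ap_x=z_2+\eta R(x+y)$. For $k\ne k_0$, we have $\|u^{(k)}\|\ge4\eta\sqrt b$, and so $\|u^{(k)}\|_\infty\ge4\eta$. Thus $\bar h\ge\eta$ for all boxes of these blocks. On the remaining block, $u^{(k_0)}=\eta(x+y)$. Let $M$ be the matrix in part 2) of Lemma 1.

1) If $M_{xy}=1$, then for each $i$ some $u^{(k_0)}_{ij}$ equals $2\eta$. Every $B_{k_0,i}$ then has $\bar h\ge\eta$, and $u\in\mathcal U^+(2\gamma,\epsilon)$.
2) If $M_{xy}=-1$, then for some $i$ all the $u^{(k_0)}_{ij}$ are nonpositive. The box $B_{k_0,i}$ then has $\bar h\le-\eta$, and $u\in\mathcal U^-(2\gamma,\epsilon)$.

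By (4), $M$ is the matrix of stable signs. Lemma 1 and (9) give

$$2^{\Omega(m)}\le C\,(1000\,n^{3/2}S)^3,$$

which proves the claim. □

*Remark 2:* The feasible domain in Theorem 2 is the intersection of $\mathcal U$ with a union of at most $\sqrt n$ boxes. For a convex cost, (1) reduces to that many convex programs. The obstruction therefore comes from the architecture, even though the PCP itself is easy.

*Theorem 3:* There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $\alpha\in(0,1)$, and let $q\ge2$ be a power of two. There is a single convex row

$$h(u,\delta)=\delta_0\|u\|^2+\delta_1^Tu+\delta_2,\qquad\delta_0\ge0, \tag{12}$$

satisfying Assumption 1 such that, for the tolerances

$$\gamma=\frac1{16000\,n^{5/2}q^3},\qquad\epsilon=\frac{\bar\alpha}{8000\,n^3q^3},$$

every $(\gamma,\epsilon)$-surrogate of the form (3) has $S>q^{n/16}$.

*Proof (Theorem 3):* Put $a=\bar\alpha/(2n)$ and $\omega=1/(250nq^2)$, so that

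$$\gamma=\frac{\omega}{64n^{3/2}q},\qquad\epsilon=\frac{a\omega}{16nq}.$$

Draw the row as follows.

1) With probability $2na$, take $h=t-\xi u_k$. Here $k\in\{1,\dots,n\}$, $\xi\in\{-1,1\}$, and $t^2\in[0,4n]$ are independent and uniform, with $t\ge0$.
2) With probability $a$, take $h=(\|u\|^2-j\omega)/(4\sqrt n)$, where $j$ is uniform on $\{1,\dots,4n/\omega\}$.
3) With probability $1-\alpha-a-a\omega/(8n)$, take $h=-1$.
4) With the remaining probability, take $h=1$.

All four probabilities are nonnegative, and every row is convex and 1-Lipschitz on $\mathcal U$.

Write $s=\|u\|^2/\omega$, and suppose that $s$ is not an integer. A row of type 1) is satisfied with probability $\omega s/(8n^2)$, and a row of type 2) with probability $1-\omega\lfloor s\rfloor/(4n)$. Therefore

$$\Pr\{h(u,\delta)\le0\}=1-\alpha+\frac{a\omega}{4n}\left(s-\lfloor s\rfloor-\frac12\right). \tag{13}$$

Suppose further that $s-\lfloor s\rfloor=(j+\frac12)/q$ for some $j\in\{0,\dots,q-1\}$. The last term of (13) then has absolute value at least $2\epsilon$. Moving the threshold from $0$ to $\pm2\gamma$ does not affect types 2)–4), since their values have modulus at least $\omega/(8\sqrt n\,q)>2\gamma$. The density of $t$ is at most $1/\sqrt n$, so type 1) changes the probability by at most $4\sqrt n\,a\gamma=\epsilon$.

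By (4), every surrogate has stable sign $f(j)$ at $u$ at scale $\gamma$. Here $f$ has period $q$, equals $+1$ for $0\le j<q/2$, and equals $-1$ for $q/2\le j<q$.

Assume that a surrogate has $S\le q^{n/16}$. Apply Theorem 1 with $\ell=\lfloor n/2\rfloor$ and $\rho=\gamma$. For large $n$, we have $r\ge1/(10\sqrt q)$. Put $d=\lfloor n/2\rfloor-3$, and identify a subspace of $E\cap z^\perp$ isometrically with $\mathbb R^{d+2}$. Define $\lambda>0$ by $\lambda^2=\omega qd/2$. Then $\lambda^2\ge\omega$ and $3\lambda\le r$.

For $x,y\in\{0,\dots,q-1\}^d$, put

$$p_x=\left(\frac{x}{q\sqrt d},\ \sqrt{1-\frac{\|x\|^2}{q^2d}}\right)\in\mathbb R^{d+1},\qquad v_y=\left(\frac{y}{q\sqrt d},\ 0,\ \zeta_y\right)\in\mathbb R^{d+2}.$$

Since $\lambda^2\ge\omega$, the number $\zeta_y\in[0,1]$ can be chosen so that

$$\|z\|^2+\lambda^2(1+\|v_y\|^2)\in\omega\mathbb Z+\frac{\omega}{2q}.$$

Let $Ap=\lambda(p,0)$ and $c_y=z+\lambda v_y$. Since $\|v_y\|\le\sqrt2$, we have $c_y+Ap\in\mathcal B$ for all unit vectors $p$. Moreover,

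$$\frac{\|c_y+Ap_x\|^2}{\omega}\in\mathbb Z+\frac{x^Ty+1/2}{q}.$$

The matrix of stable signs is therefore $M_{xy}=f(x^Ty)$.

Since $f(j+q/2)=-f(j)$, the discrete Fourier expansion of $f$ contains only odd frequencies $k$. By the Parseval and Cauchy–Schwarz relations, the absolute values of its coefficients sum to at most $\sqrt q$. An odd $k$ is invertible modulo $q$, so the matrix $[e^{2\pi\mathrm ikx^Ty/q}]_{x,y}$ has orthogonal rows and norm $q^{d/2}$. Hence $\|M\|\le q^{(d+1)/2}$. Lemma 1 and (9) now give

$$q^{n/4-9/4}\le q^{(d-1)/2}\le C(nS/\gamma)^3\le C'n^{21/2}q^{9+3n/16}$$

with an absolute constant $C'$. For large $n$, this fails for every $q\ge2$. □

*Remark 3:* The analysis in [5] assumes that $\bar h(u,\delta)$ has a continuous, strictly positive density. Both theorems persist under this assumption, with halved tolerances. Add to all rows one independent centered Gaussian variable $\zeta$ with $\Pr\{|\zeta|>\gamma/2\}\le\epsilon/2$. By (2), a $(\gamma/2,\epsilon/2)$-surrogate of the perturbed constraint is a $(\gamma,\epsilon)$-surrogate of the original one.

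## IV. Proposed Algorithms for PCPs

### A. Sample-Based Algorithm With At Most Two Hidden Layers

Let $\sigma(t)=1/(1+e^{-t})$, and let $\beta\in(0,1)$ be a confidence parameter. The construction has three steps.

1) Draw independent samples $\delta^1,\dots,\delta^N$, where
$$N=\left\lceil\frac2{\epsilon^2}\left(n\ln\Big(1+\frac{16\sqrt n}{\gamma}\Big)+\ln\frac2\beta\right)\right\rceil. \tag{14}$$

2) With $\Lambda=(4/\gamma)\ln(4n_h/\epsilon)$, form a violation detector $d_i$ for each sample.

   a) For one affine row, take $d_i(u)=\sigma(\Lambda h(u,\delta^i))$.

   b) For several affine rows, take $d_i(u)=\sigma\big(\Lambda[\sum_j\sigma(\Lambda h_j(u,\delta^i))-\frac12]\big)$.

   c) For a row (12), take $d_i(u)=\sigma(\Lambda\tilde h_i(u))$. Here $\tilde h_i$ is an affine combination of the $2n$ shared nodes $\sigma(1\pm su_k)$ that is within $\gamma/4$ of $h(\cdot,\delta^i)$ on $\mathcal U$.

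3) Return $H(u)=N^{-1}\sum_id_i(u)-\alpha$.

Step c) is possible for small $s>0$. Indeed, the first and second central differences of $\sigma$ at $1$ with step $su_k$, divided by $2s$ and $s^2$, converge uniformly to $\sigma'(1)u_k$ and $\sigma''(1)u_k^2$. Both derivatives are nonzero.

*Theorem 4:* Under Assumption 1, in each of the cases a)–c), the output is a $(\gamma,\epsilon)$-surrogate with probability at least $1-\beta$. In case a), it has one hidden layer with $N$ nodes. In cases b) and c), it has two hidden layers with $N(n_h+1)$ and $N+2n$ nodes, respectively.

*Proof (Theorem 4):* Take a $\gamma/4$-net of $\mathcal U$ with at most $(1+16\sqrt n/\gamma)^n$ points. By Hoeffding's inequality and (14), with probability at least $1-\beta$, two bounds hold at every net point. The empirical frequency of $\bar h\le-3\gamma/4$ is at least its probability minus $\epsilon/2$. The empirical frequency of $\bar h\le3\gamma/4$ is at most its probability plus $\epsilon/2$.

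By the Lipschitz condition, at each $u\in\mathcal U^-(\gamma,\epsilon)$, at most a fraction $\alpha-\epsilon/2$ of the samples have $\bar h>-\gamma/2$. At each $u\in\mathcal U^+(\gamma,\epsilon)$, at least a fraction $\alpha+\epsilon/2$ have $\bar h>\gamma/2$.

Each detector takes values in $[0,1]$. By the choice of $\Lambda$, it is at most $\epsilon/4$ when $\bar h\le-\gamma/2$, and at least $1-\epsilon/4$ when $\bar h>\gamma/2$. Hence $H\le-\epsilon/4$ on $\mathcal U^-(\gamma,\epsilon)$ and $H\ge\epsilon/4$ on $\mathcal U^+(\gamma,\epsilon)$. □

### B. Lookup-Table Algorithm With One Hidden Layer

When the distribution is known, one hidden layer can always imitate a nearest-neighbor rule.

*Theorem 5:* Under Assumption 1, there is a $(\gamma,\epsilon)$-surrogate with one hidden layer of at most $(1+4\sqrt n/\gamma)^n$ sigmoid nodes.

*Proof (Theorem 5):* Any point of $\mathcal U^-(\gamma,\epsilon)$ is more than $2\gamma$ away from any point of $\mathcal U^+(\gamma,\epsilon)$. Let $Z$ be a maximal $\gamma$-separated subset of their union. A volume comparison bounds $|Z|$ as claimed. Label each $z\in Z\cap\mathcal U^\pm(\gamma,\epsilon)$ by $\xi_z=\pm1$.

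On the union, the sum $\sum_z\xi_ze^{-\theta\|u-z\|^2}$ has the correct sign with margin at least $e^{-\theta\gamma^2}-|Z|e^{-4\theta\gamma^2}$, which is positive for large $\theta$. Multiplying by $e^{\theta\|u\|^2}$ turns each term into the exponential of an affine function. Finally, $e^k\sigma(t-k)\to e^t$ uniformly on bounded sets as $k\to\infty$, so each exponential can be replaced by one sigmoid. □

Take $q\in[n,2n)$ in Theorem 3. For fixed $\alpha$, both tolerances are inverse polynomials in $n$. Theorems 3 and 5 then show that the least number of nodes in one hidden layer is $2^{\Theta(n\log n)}$. Theorem 4 gives polynomial size with two hidden layers.

## V. Application to IPMs

### A. IPM With One Output

The wind power model in [5] follows [23]. Given a regressor $\varphi$, it predicts the interval with center $c^T\varphi$ and half-width $r\|\varphi\|+\kappa$. The decision is $u=(c,r,\kappa)$ with $r,\kappa\ge0$. The output $y$ is covered when both rows

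$$h_\pm=\frac{\pm(y-c^T\varphi)-r\|\varphi\|-\kappa}{\sqrt{1+2\|\varphi\|^2}} \tag{15}$$

are nonpositive. The denominator makes the rows 1-Lipschitz. In this section, a surrogate is required to have the correct sign only where $r,\kappa\ge0$.

*Corollary 1:* For every distribution of $(\varphi,y)$, one hidden layer of $2N$ sigmoid nodes, built from the $N$ samples in (14), gives a $(\gamma,\epsilon)$-surrogate for (15) with probability at least $1-\beta$.

*Proof (Corollary 1):* Use the detector $\sigma(\Lambda h_+)+\sigma(\Lambda h_-)$. It takes values in $[0,1]$ because $h_++h_-\le0$, and it satisfies the other two detector bounds. The proof of Theorem 4 then applies. □

### B. IP M With Many Outputs

Now let each of $n$ outputs $y_k$ have its own scalar regressor $\varphi_k$ and coefficient $c_k$, while $r$ and $\kappa$ are shared. Require all $n$ intervals to cover simultaneously, as in a joint forecast for a wind farm. The constraint consists of one pair of rows (15) for each output.

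*Corollary 2:* For every $\alpha\in(0,1)$ and all large $n$, there is a data distribution for which every $(\gamma',\epsilon)$-surrogate with one hidden layer has $2^{\Omega(n^{1/4})}$ nodes. Here $\gamma'=1/(650000\,n^{3/2})$ and $\epsilon=\bar\alpha/(2\sqrt n)$.

*Proof (Corollary 2):* Draw a box as in Theorem 2, with $\gamma$ and $\eta$ as in its proof, and put

$$\varphi_k=\frac{4\eta}{\delta_k^+-\delta_k^-},\qquad y_k=\varphi_k\,\frac{\delta_k^++\delta_k^-}2.$$

The side lengths lie in $[4\eta,6\sqrt n]$, so $1/(375n)\le\varphi_k\le1$. Fix $r=0$ and $\kappa=2\eta$. As functions of $c$, the rows (15) are then the rows (11) multiplied by factors of at least $1/(650n)$.

The restriction of a $(\gamma',\epsilon)$-surrogate is therefore a $(\gamma,\epsilon)$-surrogate for (11). It still has the form (3), so Theorem 2 applies. □

## VI. Conclusion

One hidden layer of polynomial size can represent a single affine probabilistic constraint, or the coverage constraint of a scalar IPM, to inverse-polynomial tolerances. For joint affine constraints and for one convex quadratic constraint, it can require exponentially many nodes. This holds for all weights and all locally bounded Borel activations, even though only the sign is prescribed. A second hidden layer removes the obstruction in both cases.

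The lower bounds concern worst-case distributions and correctness at every clearly feasible or clearly infeasible decision. They do not address correctness on average over decisions, or tolerances that stay constant as $n$ grows. The exponent $1/4$ in Theorem 2 is not claimed to be optimal.
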